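\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\SPoA}{\mathsf{SPoA}}

\title{Short Proofs and a Tight Square-Root Bound for the Inefficiency of Fair Cost-Sharing Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Participants in a sharing economy form coalitions of at most $K$ members and divide a monotone cost by a fixed mechanism. Chau and Elbassioni proved that the strong price of anarchy (SPoA) is the same for egalitarian and Nash bargaining solutions, and is $O(\sqrt K\log K)$. This paper gives a short, self-contained proof with the stronger bound $\sqrt{2K}$, obtained by integrating one stability inequality. An explicit example has ratio above $\sqrt{2K}-3/2$. Hence the bound is tight up to an additive constant, and a later claim of $O(\log K)$ is incorrect. We also give short proofs of the logarithmic bounds for equal-split, proportional-split, and pass sharing with uniform costs. For usage based cost-sharing, we show that the logarithmic bound fails under the monotone utilization condition as originally formulated, and we prove it when that condition is imposed on every subgroup of a coalition.
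\end{abstract}

\section{Introduction}

People who share a taxi, a hotel room or a pass choose their partners according to their own payments. The rule for dividing the bill therefore determines which groups form, and how much is spent in total. Chau and Elbassioni \cite{CE} modeled this process as a coalition formation game with monotone costs and at most $K$ participants per coalition. They measured its inefficiency by the \emph{strong price of anarchy} (SPoA), the worst ratio of the cost of a stable outcome to the optimal cost.

Their central result \cite[Theorem~4]{CE} concerns mechanisms derived from bargaining. It states that egalitarian and Nash bargaining solutions, with or without a non-negativity constraint on payments, have a common SPoA of $O(\sqrt K\log K)$. The proof truncates the cost function and splits the optimal coalitions into pieces with positive payments. It then bounds the cost of splitting by a fractional knapsack problem, and treats each piece through the basic solutions of a linear program.

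None of these steps is needed. It suffices to test stability on one coalition for each utility threshold $t$, and to integrate over $t$. This bounds the sum of the \emph{squared} payments within each optimal coalition, and the Cauchy--Schwarz inequality finishes the proof.

\begin{table*}[t]
\centering
\caption{Bounds on the SPoA for monotone costs and $K\ge2$, where $\cH_K=\sum_{s=1}^K1/s$.}
\label{tab:summary}
\begin{tabular}{l|c|c|c}
\hline\hline
Mechanism & Upper bound stated in \cite{CE} & Upper bound here & Lower bound here\\
\hline
Egalitarian/Nash & $O(\sqrt K\log K)$ & $\sqrt{2K}$ & $\sqrt{2K}-3/2$\\
Equal-split & $\cH_K$ & $\cH_K$ & $\cH_K$\\
Proportional-split & $2+\ln K$ & $1+\ln K$ & $\cH_K$\\
Usage based, pass sharing with uniform costs & $1+\cH_K$ & $1+\cH_K$ & --\\
Usage based, subgroup condition \eqref{eq:mu} & $\cH_K$ (as a special case) & $\cH_K$ & $\cH_K$\\
Usage based, original condition \eqref{eq:weak} & $\cH_K$ (false) & -- & $K/(2\cH_K)$\\
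\hline\hline
\end{tabular}
\end{table*}

\subsection{Our Contributions}

All results assume monotone costs; see Table~\ref{tab:summary}.
\begin{enumerate}
\item We prove \cite[Theorem~4]{CE} in full, with the bound improved to $\sqrt{2K}$ (Theorem~\ref{thm:main}). The upper bound uses only the three short lemmas of Sec.~\ref{sec:prelim}.

\item We prove a lower bound of $\sqrt{2K}-3/2$ for the same mechanisms (Theorem~\ref{thm:lower}). This closes the gap left open in \cite{CE}.

\item We reprove the $\Theta(\log K)$ bounds for equal-split and proportional-split, and the logarithmic upper bound for pass sharing with uniform costs.

\item The usage based bound \cite[Theorem~6]{CE} cannot be recovered as formally stated, because it is false (Theorem~\ref{thm:false}). We prove its conclusion under a stronger hypothesis, which is a natural reading of the informal description in \cite{CE} (Theorem~\ref{thm:ub}).
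\end{enumerate}

\section{Related Work}

The model is due to \cite{CE}. Chau, Elbassioni and Zhou \cite[Theorem~2]{CEZ} later asserted an $O(\log K)$ bound for egalitarian and Nash bargaining solutions, with the same notion of stability and with monotonicity as the assumption on costs. Theorem~\ref{thm:lower} refutes that assertion. For pairs of ride-sharing passengers, Chau, Shen and Zhou \cite{CSZ} give simplified proofs of a $3/2$ bound. For general $K$, the only valid earlier proof of the bargaining bound that we know of is the one in \cite{CE}.

Several ingredients below come from \cite{CE}. We charge stable payments to one optimal coalition at a time, as they do. Our equal-split and pass sharing proofs are rearrangements of theirs, and our grid examples adapt the layout of their equal-split example. The removal of participants who pay nothing is close to their Lemma~5. Our Lemma~\ref{lem:max} is the standard exchange property behind the formula of Avrachenkov et al.\ \cite{AEMNP} for the constrained Nash solution. The new step in the upper bound is the use of utility thresholds to control squared payments.

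For usage based cost-sharing, we use Rosenthal's potential \cite{Ros} and remove participants one by one. This technique is known from strong equilibria of network games \cite{EFM,Alb}, and is developed further in \cite{RS,BSTV}. The expression of the potential as a positive combination of subgroup costs is a form of the Hart--Mas-Colell formula \cite{HM}. What we add is the condition under which this argument survives a change of resource between coalitions. These references are for attribution, and no proof below depends on them.

\section{Model}

\subsection{Problem Formulation}

Let $\cN$ be a finite set of participants, and let $K\ge2$. (For $K=1$ there is only one outcome.) A \emph{coalition} is a non-empty subset of $\cN$ with at most $K$ members. Each coalition $G$ has a cost $c(G)>0$, and costs are \emph{monotone}: $c(H)\le c(G)$ whenever $H\subseteq G$. The \emph{default cost} of $i$ is $c_i\triangleq c(\{i\})$, and the \emph{surplus} of $G$ is
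\[
\sigma(G)\triangleq\sum_{i\in G}c_i-c(G).
\]
A \emph{coalition structure} $\cP$ is a partition of $\cN$ into coalitions. Its cost is $c(\cP)\triangleq\sum_{G\in\cP}c(G)$, and $\cP^*$ denotes a structure of minimum cost. We write $\cH_n\triangleq\sum_{s=1}^n1/s$, with $\cH_0=0$.

\subsection{Cost-Sharing Mechanisms}

A mechanism assigns payments $p_i(G)$ that are \emph{budget balanced}: $\sum_{i\in G}p_i(G)=c(G)$. The \emph{utility} of $i$ in $G$ is $c_i-p_i(G)$, so the utilities in $G$ sum to $\sigma(G)$.
\begin{enumerate}
\item \textbf{Equal-split}: $p_i^{\rm eq}(G)\triangleq c(G)/|G|$.

\item \textbf{Proportional-split}: $p_i^{\rm pp}(G)\triangleq c_i\,c(G)/\sum_{j\in G}c_j$.

\item \textbf{Bargaining based}: There are three such mechanisms.
\begin{itemize}
\item The egalitarian solution is $p_i^{\rm ega}(G)\triangleq c_i-\sigma(G)/|G|$.
\item The Nash solution $p^{\rm nash}(G)$ maximizes the product of the utilities over budget balanced payments with non-negative utilities.
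\item The solution $p^{\rm nash+}(G)$ does the same under the further constraint that all payments are non-negative.
\end{itemize}
If $\sigma(G)<0$, the two Nash problems are infeasible, and we allow any budget balanced payments. The choice is immaterial, since some member of $G$ then prefers to be alone.

\item \textbf{Usage based}: Coalition $G$ uses a cheapest resource $r(G)$ that can serve it, and a resource that serves $G$ also serves its subsets. The resource consists of facilities $f$, whose costs $c^f\ge0$ sum to $c(G)$. Each facility is used by a non-empty subset of $G$, as budget balance requires, and these users divide $c^f$ equally. The total charged to $i$ is $p_i^{\rm ub}(G)$.
\end{enumerate}

\subsection{Stable Coalition and Strong Price of Anarchy}

Given a structure $\hat\cP$, let $q_i$ be the payment of $i$ in it, and let $u_i\triangleq c_i-q_i$. A coalition $H$ \emph{blocks} $\hat\cP$ if $p_i(H)<q_i$ for all $i\in H$. The structure is \emph{stable} if no coalition blocks it, that is,
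\begin{equation}\label{eq:stable}
\text{every coalition $H$ has a member $i$ with }p_i(H)\ge q_i.
\end{equation}
We define $\SPoA_K$ as the supremum of $c(\hat\cP)/c(\cP^*)$ over all instances and all stable $\hat\cP$. A superscript indicates the mechanism.

\section{Preliminary Results}\label{sec:prelim}

From now on, $q_i$ and $u_i$ refer to a stable structure $\hat\cP$. Applying \eqref{eq:stable} to singletons gives $q_i\le c_i$, that is, $u_i\ge0$.

\begin{lemma}\label{lem:local}
If $\sum_{i\in G}q_i\le\alpha\,c(G)$ for every $G\in\cP^*$, then $c(\hat\cP)\le\alpha\,c(\cP^*)$.
\end{lemma}
\begin{proof}
Sum over $G\in\cP^*$, and use $c(\hat\cP)=\sum_{i\in\cN}q_i$.
\end{proof}

Thus, for each upper bound, we fix $G\in\cP^*$, choose the unit of cost so that $c(G)=1$, and bound $\sum_{i\in G}q_i$. Monotonicity gives $c(H)\le1$ for all coalitions $H\subseteq G$. In particular, $c_i\le1$ for $i\in G$.

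The next two lemmas hold for each of the three bargaining based mechanisms.

\begin{lemma}\label{lem:max}
If $\sigma(H)\ge0$ and $p_i(H)>0$, then no member of $H$ has a higher utility in $H$ than $i$.
\end{lemma}
\begin{proof}
All utilities are equal in the egalitarian solution, and also in the Nash solutions when $\sigma(H)=0$. If $\sigma(H)>0$, proportional-split gives positive payments and utilities, so the maximum Nash product is positive. If $j$ had a higher utility than $i$, then moving a small part of $i$'s payment to $j$ would preserve feasibility and increase the product.
\end{proof}

\begin{lemma}\label{lem:key}
Let $H$ be a coalition such that $q_i>0$ and $u_i\le t$ for all $i\in H$. Then
\[
\sum_{i\in H}(c_i-t)\le c(H).
\]
\end{lemma}
\begin{proof}
The claim is that $\sigma(H)\le t|H|$. Since $t\ge0$, we may assume $\sigma(H)>0$. By \eqref{eq:stable}, some $i\in H$ has $p_i(H)\ge q_i>0$, so its utility in $H$ is at most $u_i\le t$. By Lemma~\ref{lem:max}, every utility in $H$ is at most $t$. These utilities sum to $\sigma(H)$.
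\end{proof}

\section{Equal-split and Proportional-split Cost-Sharing Mechanisms}

\begin{theorem}\label{thm:eq}
For monotone costs, $\SPoA_K^{\rm eq}\le\cH_K$.
\end{theorem}
\begin{proof}
Number the members of $G$ so that $q_1\ge q_2\ge\cdots$. Applying \eqref{eq:stable} to $H=\{1,\dots,s\}$ gives $q_s\le c(H)/s\le1/s$. Now sum over $s$.
\end{proof}

\begin{theorem}\label{thm:pp}
For monotone costs, $\SPoA_K^{\rm pp}\le1+\ln K$.
\end{theorem}
\begin{proof}
For $0<t\le1$, let $H_t\triangleq\{i\in G:q_i\ge tc_i\}$ and $w(t)\triangleq\sum_{i\in H_t}c_i\le K$. If $H_t\ne\varnothing$, then \eqref{eq:stable} gives $c(H_t)/w(t)\ge t$. Hence $w(t)\le1/t$. Since $0<q_i\le c_i$,
\[
\sum_{i\in G}q_i=\int_0^1w(t)\,dt\le\int_0^1\min\{K,1/t\}\,dt=1+\ln K.\qedhere
\]
\end{proof}

\subsection{Tight Example}\label{sec:log}

Place $K^2$ participants in a $K\times K$ grid. A coalition contained in one column costs $1$. Any other coalition costs $K/s$, where $s$ is the smallest index of a row that it meets. These costs are monotone. All default costs are $1$, so equal-split and proportional-split coincide.

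In the structure formed by the rows, each member of row $s$ pays $1/s$. This structure is stable:
\begin{itemize}
\item A coalition of $m$ members of one column has a member in some row $s\ge m$, who would pay $1/m\ge1/s$.
\item In any other coalition $H$, a member with the smallest row index $s$ would pay $K/(s|H|)\ge1/s$.
\end{itemize}
The rows cost $K\cH_K$ in total, and the columns cost $K$. Hence both mechanisms have SPoA at least $\cH_K$, and therefore $\Theta(\log K)$.

\section{Bargaining Based Cost-Sharing Mechanisms}

We first show that the three mechanisms have the same SPoA, and then bound it from both sides. The upper bound applies directly to each mechanism, so it can be read independently of the equivalence.

\subsection{Equivalence of the Three Mechanisms}

\begin{lemma}\label{lem:equiv}
$\SPoA_K^{\rm ega}=\SPoA_K^{\rm nash}=\SPoA_K^{\rm nash+}$.
\end{lemma}
\begin{proof}
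Let $p$ and $p'$ be any two of the mechanisms, and let $\hat\cP$ be stable under $p$. Delete all participants with $q_i\le0$. By monotonicity, the optimal cost does not increase. It suffices to show that what remains of $\hat\cP$ has the same cost and is stable under $p'$.

Let $A\in\hat\cP$, and let $A^+$ be its remaining part, which is non-empty since $c(A)>0$. We have $\sigma(A)=\sum_{i\in A}u_i\ge0$. By Lemma~\ref{lem:max}, the members of $A^+$ have a common utility $u_i=t$. Lemma~\ref{lem:key} gives
\[
c(A)\le\sum_{i\in A^+}q_i=\sum_{i\in A^+}(c_i-t)\le c(A^+)\le c(A).
\]
Thus the cost is unchanged, and the payments $(q_i)_{i\in A^+}$ are budget balanced for $A^+$. They are positive and give equal non-negative utilities. So they form the egalitarian solution and, by the AM--GM inequality, both Nash solutions. Hence $p'_i(A^+)=q_i$.

Suppose that a coalition $H$ of remaining participants blocks under $p'$. Each $i\in H$ then has utility above $u_i\ge0$, so $\sigma(H)>0$. Let $B\triangleq\{i\in H:p'_i(H)>0\}$, which is non-empty. By Lemma~\ref{lem:max}, the members of $B$ have a common utility $\lambda$ in $H$, and $\lambda>t'\triangleq\max_{i\in B}u_i$. Lemma~\ref{lem:key}, applied to the original structure, gives
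\[
c(H)\le\sum_{i\in B}(c_i-\lambda)<\sum_{i\in B}(c_i-t')\le c(B).
\]
This contradicts monotonicity.
\end{proof}

\subsection{Bounding Strong Price of Anarchy}

\begin{theorem}\label{thm:main}
For monotone costs,
\[
\SPoA_K^{\rm ega}=\SPoA_K^{\rm nash}=\SPoA_K^{\rm nash+}\le\sqrt{2K}.
\]
\end{theorem}
\begin{proof}
Fix $G\in\cP^*$ with $c(G)=1$, and let $G^+\triangleq\{i\in G:q_i>0\}$. For $i\in G^+$, the interval $[u_i,c_i]$ lies in $[0,1]$ and has length $q_i$. Define
\[
H_t\triangleq\{i\in G^+:u_i\le t\le c_i\}.
\]
By Lemma~\ref{lem:key}, $\sum_{i\in H_t}(c_i-t)\le1$ for every $t$. Integrating,
\begin{align*}
\sum_{i\in G^+}\frac{q_i^2}{2}
&=\sum_{i\in G^+}\int_{u_i}^{c_i}(c_i-t)\,dt\\
&=\int_0^1\sum_{i\in H_t}(c_i-t)\,dt\le1.
\end{align*}
The Cauchy--Schwarz inequality gives $\sum_{i\in G}q_i\le\sum_{i\in G^+}q_i\le\sqrt{2K}$. The bound follows from Lemma~\ref{lem:local}, and the equalities are Lemma~\ref{lem:equiv}.
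\end{proof}

If only the order $\sqrt K$ is wanted, the integral can also be dropped. Cut $[0,1)$ into $m=\lceil\sqrt K\rceil$ equal intervals, and group the members of $G^+$ by the interval containing $u_i$. By Lemma~\ref{lem:key}, with $t$ the right endpoint, a group $H$ pays at most $1+|H|/m$. The total is at most $m+K/m$.

\subsection{Tight Example}

\begin{theorem}\label{thm:lower}
For monotone costs and every $K\ge2$, the SPoA of each bargaining based mechanism exceeds $\sqrt{2K}-\frac32$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:equiv}, it suffices to treat the egalitarian solution. Let
\[
a\triangleq\sqrt{2K}+\tfrac12,\qquad b\triangleq K+a=\tfrac12\big(a+\tfrac12\big)^2.
\]
Place $K^2$ participants in a grid with rows $s=1,\dots,K$, and set
\[
c(H)\triangleq
\begin{cases}
a+s,&\text{if $H$ is a singleton in row $s$},\\
b,&\text{if $|H|\ge2$ and $H$ lies in one column},\\
Ka,&\text{if $H$ meets at least two columns}.
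\end{cases}
\]
Since $K,a\ge2$, we have $a+s\le b\le Ka$, so the costs are monotone.

Let $\hat\cP$ consist of the rows. Default costs are equal within a row, so every participant pays $a$. We verify \eqref{eq:stable} in each case.
\begin{itemize}
\item A singleton pays $a+s>a$.
\item If $H$ meets at least two columns, some member pays at least $Ka/|H|\ge a$.
\item Let $H$ consist of $m\ge2$ members of one column. Their default costs are spaced at least $1$ apart, so the largest exceeds their mean by at least $(m-1)/2$. The member with that default cost pays at least
\[
\frac{m-1}{2}+\frac bm\ge\sqrt{2b}-\frac12=a.
\]
\end{itemize}
Thus $\hat\cP$ is stable. It costs $K^2a$, whereas the columns cost $Kb$. Since $a^2<2b$,
\[
\frac{c(\hat\cP)}{c(\cP^*)}\ge\frac{Ka}{b}=a-\frac{a^2}{b}>a-2=\sqrt{2K}-\frac32.\qedhere
\]
\end{proof}

\section{Usage Based Cost-Sharing Mechanism}

For $S\subseteq H$, let $U_H(S)$ be the total cost of the facilities of $r(H)$ that are used by at least one member of $S$. In particular, $U_H(H)=c(H)$.

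\subsection{Monotone Utilization}

Informally, monotone utilization means that enlarging a coalition does not reduce the cost of what a group of its members uses. The formula displayed in \cite{CE} is
\begin{equation}\label{eq:weak}
U_H(H)\le U_G(H)\quad\text{for all coalitions }H\subseteq G,
\end{equation}
and \cite[Theorem~6]{CE} asserts that it implies $\SPoA_K^{\rm ub}\le\cH_K$. This implication is false.\footnote{The proof in \cite{CE} relies on the feasibility of a linear program (D2). For $K=3$, that program requires $\lambda(1,2)-\lambda(2,3)$ to equal both $0$ and $1/2$.}

\begin{theorem}\label{thm:false}
For every $K\ge2$, there is a usage based instance satisfying \eqref{eq:weak} with a stable structure such that $c(\hat\cP)/c(\cP^*)\ge K/(2\cH_K)$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The bound does hold if the comparison is required for every subgroup of the smaller coalition:
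\begin{equation}\label{eq:mu}
U_H(S)\le U_G(S)\quad\text{for all }S\subseteq H\subseteq G.
\end{equation}
For example, \eqref{eq:mu} holds whenever each participant's facilities and their costs do not depend on the coalition.

\begin{theorem}\label{thm:ub}
Over the instances satisfying \eqref{eq:mu}, $\SPoA_K^{\rm ub}=\cH_K$.
\end{theorem}
\begin{proof}
For $S\subseteq H$, define $\Phi_H(S)\triangleq\sum_fc^f\,\cH_{n_f(S)}$, where $f$ ranges over the facilities of $r(H)$, and $n_f(S)$ counts the users of $f$ in $S$. Set $\Phi_\varnothing(\varnothing)\triangleq0$.

Let $S_t$ contain each member of $S$ independently with probability $t$. Since $\cH_n=\int_0^1\big(1-(1-t)^n\big)\,dt/t$,
\[
\Phi_H(S)=\int_0^1\mathbb E\big[U_H(S_t)\big]\,\frac{dt}{t}.
\]
For $i\in H$ and $B=H\setminus\{i\}$, condition \eqref{eq:mu} therefore gives $\Phi_H(B)\ge\Phi_B(B)$. Hence
\[
p_i^{\rm ub}(H)=\Phi_H(H)-\Phi_H(B)\le\Phi_H(H)-\Phi_B(B).
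\]
Start from $H=G\in\cP^*$, and repeatedly remove a member with $q_i\le p_i^{\rm ub}(H)$, which exists by \eqref{eq:stable}. The bounds telescope to
\[
\sum_{i\in G}q_i\le\Phi_G(G)\le\cH_K\,c(G).
\]

For the lower bound, take the example of Sec.~\ref{sec:log}. For each coalition $H$, provide a resource serving its subsets, with a single facility of cost $c(H)$ used by everyone. Then \eqref{eq:mu} holds, and the payments are those of equal-split.
\end{proof}

\subsection{Pass Sharing}

Here participant $i$ needs a set $T_i$ of timeslots. A coalition is available if its members' sets are disjoint and some pass covers them. The facilities are the timeslots of the pass. Each member pays for its own slots, and the idle slots are divided equally among all members. Subsets of an available coalition are available, so \eqref{eq:stable} still applies inside every $G\in\cP^*$.

\begin{theorem}
For pass sharing with uniform costs $c^f=1$, we have $\SPoA_K^{\rm ub}\le1+\cH_K$.
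\end{theorem}
\begin{proof}
For every available $H$ and $i\in H$, we have $p_i^{\rm ub}(H)-|T_i|\le c(H)/|H|$. Number the members of $G\in\cP^*$ in non-increasing order of $q_i-|T_i|$. Applying \eqref{eq:stable} to the first $s$ members gives $q_s-|T_s|\le c(G)/s$. Sum over $s$, and use $\sum_{i\in G}|T_i|\le c(G)$.
\end{proof}

\section{Conclusion}

For monotone costs, the SPoA of egalitarian and Nash bargaining solutions lies between $\sqrt{2K}-3/2$ and $\sqrt{2K}$. In the worst case, these mechanisms are therefore asymptotically less efficient than equal-split and proportional-split, whose SPoA is $\Theta(\log K)$. Usage based cost-sharing has a logarithmic SPoA under \eqref{eq:mu}, but not under \eqref{eq:weak} alone. We have not determined the exact additive term for the bargaining based mechanisms, or the exact order of the usage based SPoA under \eqref{eq:weak}.

\begin{thebibliography}{10}

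\bibitem{CE}
C.-K. Chau and K.~Elbassioni, ``Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy,'' arXiv:1511.05270. Abridged in \emph{IEEE Trans. Control of Network Systems}, DOI:10.1109/TCNS.2017.2763747. Statement numbers refer to the arXiv version.

\bibitem{CEZ}
S.~C.-K. Chau, K.~Elbassioni, and Y.~Zhou, ``Approximately socially-optimal decentralized coalition formation,'' arXiv:2009.08632, 2020. Also listed with the title extended by ``with application to P2P energy sharing.''

\bibitem{CSZ}
S.~C.-K. Chau, S.~Shen, and Y.~Zhou, ``Decentralized ride-sharing and vehicle-pooling based on fair cost-sharing mechanisms,'' \emph{IEEE Trans. Intelligent Transportation Systems}; arXiv:2007.08064, 2020.

\bibitem{AEMNP}
K.~Avrachenkov, J.~Elias, F.~Martignon, G.~Neglia, and L.~Petrosyan, ``A Nash bargaining solution for cooperative network formation games,'' in \emph{Networking}, pp.~307--318, 2011.

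\bibitem{Ros}
R.~W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' \emph{International Journal of Game Theory}, vol.~2, pp.~65--67, 1973.

\bibitem{EFM}
A.~Epstein, M.~Feldman, and Y.~Mansour, ``Strong equilibrium in cost sharing connection games,'' \emph{Games and Economic Behavior}, vol.~67, pp.~51--68, 2009.

\bibitem{Alb}
S.~Albers, ``On the value of coordination in network design,'' \emph{SIAM Journal on Computing}, vol.~38, pp.~2273--2302, 2009.

\bibitem{RS}
T.~Roughgarden and O.~Schrijvers, ``Network cost-sharing without anonymity,'' in \emph{Algorithmic Game Theory (SAGT)}, pp.~134--145, 2014.

\bibitem{BSTV}
Y.~Bachrach, V.~Syrgkanis, \'E.~Tardos, and M.~Vojnovi\'c, ``Strong price of anarchy and coalitional dynamics,'' arXiv:1307.2537, 2013.

\bibitem{HM}
S.~Hart and A.~Mas-Colell, ``Potential, value, and consistency,'' \emph{Econometrica}, vol.~57, pp.~589--614, 1989.

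\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Let $\cN=\{1,\dots,K\}$. For each coalition $G$, create a resource $r_G$ that serves exactly the subsets of $G$. If $|G|=1$, it has one facility, of cost $1/2$. If $|G|=m\ge2$, call $\min G$ the \emph{leader}, and give $r_G$ the following facilities:
\begin{itemize}
\item one facility of cost $\cH_m-1$, used by all of $G$;
\item for each non-leader $j\in G$, one facility of cost $1/(m-1)$, used by $j$ and the leader.
\end{itemize}
In this case $r_G$ costs $\cH_m$. Resource costs increase strictly with $|G|$, so $r(G)=r_G$ and $c$ is monotone.

To verify \eqref{eq:weak}, let $H\subsetneq G$ have $h\ge1$ members, and let $m=|G|$. In $r_G$, the members of $H$ use the common facility and at least $h$ of the others. Therefore
\begin{align*}
U_G(H)&\ge\cH_m-1+\frac{h}{m-1}\ge\cH_m-\frac{m-h}{m}\\
&\ge\cH_h\ge c(H)=U_H(H).
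\end{align*}

The leader of any coalition with at least two members pays at least $1/2$, which is its default cost. Hence the structure of singletons is stable. It costs $K/2$, whereas the single coalition $\cN$ costs $\cH_K$.
\end{proof}

\end{document}
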